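# The Topology of Lazily Trained Bump Networks and its Consequences for Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bump activations were proposed for anomaly detection because a few of them can enclose a bounded region. We determine the topological limits of what training encloses. We consider one hidden layer of Gaussian bump units, each sensitive to $k$ directions of $\mathbb R^n$. The network has Gaussian hidden weights and is trained on normal data, by gradient descent on any non-increasing loss, in the lazy (infinite-width) regime.

Every decision region at a positive threshold is bounded. However, it has no homology above degree $k$ if the output weights start at zero, and none above degree $k+2$ if they start at a positive scale up to the usual tangent-kernel one. This holds for every ambient dimension, sample, bump width and training time. With random biases both bounds are sharp: a closed manifold of normal data can be isolated if and only if its dimension is at most $k$, respectively $k+2$. Ordinary bump units with zero initial output weights can thus isolate a circle, but no closed surface.

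The obstruction also applies to patches curved in sufficiently many directions, and it holds approximately at an explicit finite width. For output-layer training with uniformly spread biases, we extend it to general radial bumps and, with larger degree bounds, to any depth (for suitable smooth layers) and to distant labelled anomalies. Networks that learn features are not covered.

## 1 Introduction

**Enclosing a circle.** Lau et al. (2024) proposed *equality separation*, which accepts a datum when it lies near a learnt hyperplane. Its smooth version is the bump activation. They showed that $n$ such units can enclose a bounded region of $\mathbb R^n$, and called this count the *closing number*. In their toy experiment, normal data lie on a circle and the anomalies seen in training lie outside it. Bump networks then reject unseen anomalies inside the circle as well.

Closing numbers describe what a network can represent. Lau et al. left open how the activation, the loss and the optimizer together determine the region that is learnt. They also sought a quantitative meaning for the *locality* of an activation.

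**Enclosing a sphere.** We answer both questions for lazy training on normal data. Training always closes the decision region, but it also fills it in. A unit that is local in $k$ directions produces a kernel whose decay is that of a Newtonian potential in $\mathbb R^{k+2}$. Such potentials obey a minimum principle. As a result, a network of ordinary bumps whose output weights start at zero cannot accept a sphere without accepting its interior. The circle has the largest dimension for which such a network can succeed.

The cause is training, since these networks are universal approximators (Leshno et al., 1993). More normal data, narrower bumps and longer training do not remove it.

**Contributions.**

- We prove that the decision regions of lazily trained one-class bump networks have no homology above an explicit degree $d_*$, which does not depend on $n$ (Theorem 2.4). Normal manifolds that are closed and of dimension above $d_*$, or curved to one side in $d_*+2$ directions, force false negatives at a fixed distance (Corollary 2.5).
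- With random biases, we prove that every compact manifold of dimension at most $d_*$ can be isolated (Theorem 2.6). This gives locality an exact meaning, which we call the *isolating number*.
- We transfer the obstruction to finite width (Theorem 2.8). For output-layer training with uniformly spread biases, we treat other bump shapes, depth and distant seen anomalies (Section 3). In that model, the outcome of the circle experiment reverses in every dimension $n\ge3$ (Section 4).

## 2 Trained bump networks: locality revisited

Let $\varphi(u)=e^{-|u|^2/2}$ on $\mathbb R^k$. Fix an inverse bump width $s>0$ and a bias scale $\beta\ge0$, and write $\tilde x=s(x,\beta)\in\mathbb R^{n+1}$. We consider the network

$$f_N(x)=\frac1{\sqrt N}\sum_{j=1}^N a_j\,\varphi(W_j\tilde x),\qquad W_j\in\mathbb R^{k\times(n+1)}.$$

For $k=1$, the units are smooth equality separators, and this is the hyper-hill network of Flake (1993). For $k=n$, they are anisotropic radial basis functions (RBFs). The network accepts $x$ as normal if its score exceeds a threshold $c$.

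At initialization, the units come in pairs. Each pair shares an independent standard Gaussian matrix and has output weights $\pm\sqrt\gamma$, so the initial score is zero. We take $\gamma\in[0,1]$. The value $\gamma=1$ is the usual tangent-kernel scale, and $\gamma=0$ starts the output weights at zero.

All parameters $\theta$ are trained on normal data $x_1,\dots,x_m$ by updates of the form

$$\theta_{t+1}=\theta_t+\sum_i\eta_{t,i}\nabla_\theta f_N(x_i;\theta_t),\qquad \eta_{t,i}\ge0. \tag{1}$$

This covers full-batch and stochastic gradient descent, with any step sizes, on any non-increasing loss of the score. Examples are the logistic, exponential and hinge losses.

As $N\to\infty$, each update adds $\sum_i\eta_{t,i}\Theta(\cdot,x_i)$ to the score, where $\Theta$ is the tangent kernel (Jacot et al., 2018). In Appendix B we compute

$$\Theta(x,y)=Q^{-k/2}+\gamma k\,z^2Q^{-k/2-1},\qquad z=\tilde x\cdot\tilde y,\quad Q=(1+|\tilde x|^2)(1+|\tilde y|^2)-z^2. \tag{2}$$

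**Definition 2.1.** A *trained score* is a function $f=\sum_{i=1}^m\alpha_i\Theta(\cdot,x_i)$, where the $\alpha_i$ are nonnegative and not all zero.

The one-class SVM with kernel $\Theta$ (Schölkopf et al., 2001) also produces a trained score. Throughout, we write

$$d_*=\begin{cases}k&\text{if }\gamma=0,\\ k+2&\text{if }0<\gamma\le1.\end{cases}$$

### 2.1 Isolating numbers

Let $M^\delta$ be the set of points at distance less than $\delta$ from $M$. A *closed manifold* is a compact $C^2$ submanifold of $\mathbb R^n$ without boundary. Its *reach* is the largest $\tau$ such that every point of $M^\tau$ has a unique nearest point on $M$. The reach is positive, and the nearest-point map is continuous on $M^\tau$ (Federer, 1959).

**Definition 2.2.** Fix $k,\beta,\gamma$. The model *isolates* a compact set $M$ if, for every $\delta>0$, there are a value of $s$, a score $f$ trained on points of $M$, and a threshold $c$ with $M\subset\{f>c\}\subset M^\delta$. Its *isolating number* is the largest $d$ such that it isolates every closed $d$-manifold in every $\mathbb R^n$.

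**Definition 2.3.** A function $f$ has *no holes above degree $d$* if $H_j(\{f>c\}\cap C)=0$ for all $j>d$, all $c$, and all convex sets $C$ that are open in their affine hull. Here $H_j$ is singular homology with any coefficients.

For example, a region with no holes above degree 1 may have clusters and loops, but each closed surface in it bounds inside it.

**Theorem 2.4.** *Let $f$ be a trained score. Then $\{f>c\}$ is bounded for every $c>0$, and $f$ has no holes above degree $d_*$.*

The proof is in Appendix B. For intuition, take $k=1$ and replace the kernel by $1/|x-y|$. On every 3-dimensional affine subspace this function is superharmonic, and so is any positive combination of its translates. The score therefore never curves upward in three directions at once. As the threshold decreases, the decision region grows by attaching cells of dimension at most 2. Such cells can never fill a 2-dimensional hole. But the region eventually becomes all of $\mathbb R^n$, so no such hole was ever present.

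The true kernel is not translation invariant. We recover the sharp count by passing to homogeneous coordinates.

**Corollary 2.5.** *Let $f$ be a trained score.*

**(a)** *If $\Omega$ is a bounded open subset of an affine subspace of dimension at least $d_*+2$, then $f\ge\min_{\partial\Omega}f$ on $\Omega$.*

**(b)** *If $M$ is a closed manifold of dimension greater than $d_*$ and reach $\tau$, then some $x\in\operatorname{conv}M$ satisfies*
$$\operatorname{dist}(x,M)\ge\tau\quad\text{and}\quad f(x)\ge\min_Mf.$$

**(c)** *Let $M$ be a compact $C^2$ submanifold, possibly with boundary. Suppose that at some interior point it has at least $d_*+2$ positive principal curvatures in some normal direction. Then (b) holds with $\tau$ replaced by a positive constant depending only on $M$.*

**(d)** *If $M$ is as in (b) and has codimension at least 2, then no band $\{c_1<f<c_2\}$ containing $M$ lies in $M^\delta$ for any $\delta<\tau$.*

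Part (c) shows that the obstruction needs no global topology. For $k=1$ and $\gamma=0$, three directions of curvature at one point suffice. Part (d) covers thresholding the same score with an equality separator. The proofs are in Appendix C.

For the converse, we use the *max-margin score*. This is the function of least kernel norm with $f(x_i)\ge1$ for all $i$. It is a trained score, and gradient descent on the logistic loss converges to its direction in the kernel model (Soudry et al., 2018).

**Theorem 2.6.** *Let $\beta>0$. Let $M$ be a compact set that, for each $\rho\in(0,1]$, can be covered by $O(\rho^{-d_*})$ sets of diameter $\rho$. Fix $\delta>0$. For every sufficiently large $s$, and every sufficiently dense finite sample of $M$, the max-margin score satisfies*
$$M\subset\{f>1/2\}\subset M^\delta.$$

The proof is in Appendix D. Every compact manifold of dimension at most $d_*$ meets the covering condition. Combining this with Corollary 2.5(b) gives our main conclusion.

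**Corollary 2.7.** *For $\beta>0$, the model isolates a closed manifold if and only if its dimension is at most $d_*$. In particular, its isolating number is $d_*$.*

*Table 1: Closing numbers measure what units can represent. Isolating numbers (for $\beta>0$) measure what lazy training can learn.*

| Unit | Closing number in $\mathbb R^n$ | Isolating number, $\gamma=0$ | Isolating number, $0<\gamma\le1$ |
|---|---|---|---|
| Bump ($k=1$) | $n$ | $1$ | $3$ |
| Local in $k$ directions | $\lceil n/k\rceil$ | $k$ | $k+2$ |

For RBF units ($k=n$), Theorem 2.6 applies to every compact subset of $\mathbb R^n$.

### 2.2 Finite width

Let $B_R$ be the closed ball of radius $R$ about the origin, and let $\Lambda=1+s^2(R^2+\beta^2)$.

**Theorem 2.8.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$, and let $N$ be even with*
$$N\ge C\varepsilon^{-2}\Lambda^{2k+4}\bigl(T^2+nk\log(2nk\Lambda/\varepsilon)\bigr).$$
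*With probability at least $1-\varepsilon$ over the initialization, every run (1) on data in $B_R$ with $\sum_{t,i}\eta_{t,i}\le T$ ends with*
$$|f_N-f|\le\varepsilon f\quad\text{on }B_R,$$
*where $f=\sum_i\alpha_i\Theta(\cdot,x_i)$ and $\alpha_i=\sum_t\eta_{t,i}$.*

For $M\subset B_R$, the anomaly in Corollary 2.5(b) or (c) therefore satisfies $f_N(x)\ge(1-2\varepsilon)\min_Mf_N$. The required width does not depend on the sample size. The proof is in Appendix E.

### 2.3 Related works from geometry

Deducing homology vanishing from a bound on Morse indices is the method of Andreotti & Frankel (1959). Sha (1986) and Wu (1987) applied it to $p$-convex manifolds. Harvey & Lawson (2013) developed the potential theory of functions that are subharmonic on all $p$-planes, in which $-|x|^{2-p}$ is the basic example. Our converse adapts the classical proof that sets of small dimension have zero Riesz capacity (Landkof, 1972).

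We claim none of these tools. What we add is that bump-network training, including the hidden-layer updates, produces functions to which they apply, together with the exact degree at which they apply.

## 3 Anomaly detection

### 3.1 Background

**Topology of decision regions.** Known obstructions for decision regions mainly concern *narrow* networks (Nguyen et al., 2018; Johnson, 2019; Beise et al., 2021; Ren & Lim, 2026). They disappear once the network is wide enough. Ours holds for wide networks and is imposed by the optimizer.

**Kernel methods.** With Gaussian kernels of shrinking bandwidth, one-class SVMs estimate density level sets consistently (Vert & Vert, 2006). Kernel estimators can also recover the homology of those sets (Bobrowski et al., 2017). Corollary 2.7 shows that shrinking the bump does not give the same behaviour for a bump network. Kauffmann et al. (2020) argued that kernel density scores reduce to a distance from the mean in high dimensions. Our threshold is exact and appears already in $\mathbb R^3$.

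**Wide detectors.** Infinite-width kernels go back to Williams (1997), and the lazy regime is analysed by Jacot et al. (2018) and Chizat et al. (2019). De Melo Costa et al. (2026) use this limit to study collapse in anomaly detectors. We know of no earlier result that identifies which manifolds a trained bump network can isolate.

### 3.2 Other bumps and deeper networks

From here on we use the *stationary model*. The units are $\varphi(Wx+b)$, the matrix $W\in\mathbb R^{k\times n}$ has independent $\mathcal N(0,s^2)$ entries, and $b$ is spread uniformly over $\mathbb R^k$. Only the output layer is trained. The kernel, normalized to equal 1 on the diagonal, is

$$K(x,y)\propto\mathbb E\int_{\mathbb R^k}\varphi(Wx+b)\,\varphi(Wy+b)\,db.$$

This is the rescaled limit of biases drawn uniformly from growing balls. For the Gaussian bump,

$$K(x,y)=\bigl(1+|x-y|^2/\sigma^2\bigr)^{-k/2},\qquad\sigma^2=2/s^2. \tag{3}$$

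Each further wide, normalized random layer replaces $K$ by $F\circ K$. Here $F$ is a power series with nonnegative coefficients and $F(1)=1$ (Daniely et al., 2016). We call the layer *regular* if $F'(0)>0$ and the radius of convergence exceeds 1. A Gaussian bump layer with weight variance $v_w>0$ and bias variance $v_b>0$ is regular, since

$$F(t)\propto\bigl((1+v_w+v_b)^2-(v_b+v_wt)^2\bigr)^{-1/2}.$$

**Theorem 3.1.** *Let $f$ be a finite nonnegative combination of kernel functions of the stationary model.*

**(a)** *Suppose there is one hidden layer, and $\varphi\ge0$ is nonzero, bounded, integrable, radial and non-increasing in the radius. Then $f$ has no holes above degree $k$.*

**(b)** *Suppose the Gaussian first layer is followed by any number of regular layers with the same $F$. Then $f$ has no holes above degree $k+A(F)$, where the integer $A(F)$ depends only on $F$.*

Part (a) includes the hard $\epsilon$-error separators of Lau et al. (2024). In part (b), the bound is independent of the depth, the dimension and the bump width. Parts (b) and (c) of Corollary 2.5 use only the absence of holes, so they apply here with the corresponding degree.

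### 3.3 Seen anomalies

Labelled anomalies $y_l$ enter the score with negative coefficients:

$$f=\sum_i\alpha_iK(\cdot,x_i)-\sum_l\alpha'_lK(\cdot,y_l)+b_0,\qquad\alpha_i,\alpha'_l\ge0. \tag{4}$$

For an SVM, or for norm-penalized logistic regression, an unpenalized offset $b_0$ forces $\sum\alpha'_l=\sum\alpha_i$.

**Theorem 3.2.** *Let $f$ be as in (4), with kernel (3) and $\sum\alpha'_l\le\sum\alpha_i$. Let $C_0$ be an open convex set of diameter $\Delta$ containing all $x_i$. Suppose every $y_l$ is at distance at least $D>\Delta$ from $C_0$, and put*
$$\vartheta=\left(\frac{\sigma^2+\Delta^2}{\sigma^2+D^2}\right)^{k/2+1}.$$
*Then $f$ has no holes above degree $\lceil(k+2)/(1-\vartheta)\rceil-2$, where Definition 2.3 is restricted to $C\subset C_0$.*

Distant anomalies, however numerous, raise the degree only by a controlled amount. Both theorems are proved in Appendix F.

## 4 Applications

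**The toy model in $n$ dimensions.** We revisit the geometry of the experiment of Lau et al. (2024), using the stationary model with $k=1$ and unlimited data. Normal data are uniform on the unit sphere. Seen anomalies are uniform on the sphere of radius 2, and unseen anomalies lie on the sphere of radius $1/2$.

Let $U_\rho(x)$ be the average of the kernel (3) over $y$ in the sphere of radius $\rho$. By rotational symmetry, the population version of (4) is $f=aU_1-a'U_2+b_0$.

**Proposition 4.1.** *Let $a>0$ and $0\le a'\le a$.*

- *For $n=2$ and sufficiently small $\sigma$, every normal point scores strictly higher than every seen or unseen anomaly.*
- *For $n\ge3$ and every $\sigma$, every point of the open unit ball scores strictly higher than every normal point.*

In this model, the ranking of the unseen anomalies is perfect in the plane and exactly reversed in every higher dimension. Planar experiments can therefore mislead about semi-local activations.

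**Limitations/Extensions.** Our results concern lazy training, and they do not restrict networks whose hidden weights move substantially. The loss must not penalize high scores on normal data. A squared loss, or a bump loss at the output, is covered only until some normal score overshoots its target.

The false negatives are guaranteed for thresholds that accept all of $M$. Outside the setting of Corollary 2.5(a), we do not bound the volume of the accepted anomalies. Labelled or synthetic anomalies near the data fall outside Theorem 3.2 and may remove the obstruction. We do not claim that the degrees in Theorems 3.1(b) and 3.2 are sharp.

## 5 Conclusion

We asked which regions a bump network learns to enclose. Under lazy training on normal data, the region is always bounded, and the locality of the units sets the largest degree of its holes. With random biases, units that are local in $k$ directions isolate exactly the closed manifolds of dimension at most $k$, or at most $k+2$ when $0<\gamma\le1$. A small closing number thus does not ensure that unseen anomalies are rejected. Isolating richer normal data requires more local units, or a departure from lazy one-class training.

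## Appendix contents

1. Appendix A gives two lemmas that turn Hessian bounds into topology.
2. Appendix B computes the kernel and proves Theorem 2.4.
3. Appendix C proves Corollary 2.5.
4. Appendix D proves Theorem 2.6.
5. Appendix E proves Theorem 2.8.
6. Appendix F treats the stationary model.

## A From Hessians to homology

**Lemma A.1.** *Let $g$ be smooth on $\mathbb R^n$, and let $C$ be convex and open in its affine hull. Let $d\ge0$, and suppose $\nabla^2g$ has at most $d+1$ negative eigenvalues at each point of $C$. Then $H_j(\{g<c\}\cap C)=0$ for all $j>d$ and all $c$.*

*Proof.* Restricting to the affine hull does not increase the number of negative eigenvalues, so we may assume that $C$ is open. Take a $j$-cycle with compact support $Z\subset\{g<c\}\cap C$.

Choose a bounded open polytope $C'=\{\ell_1>0,\dots,\ell_r>0\}$ that contains $Z$ and has closure in $C$. The function $\psi=\sum_i1/\ell_i$ is positive and convex on $C'$, and it tends to infinity at the boundary. Choose $t>0$ so small that $g+t\psi<c$ on $Z$. By Sard's theorem, there is an arbitrarily small affine function $\ell$, positive on $C'$, such that $u=g+t\psi+\ell$ is a Morse function. We may therefore also arrange that $u<c$ on $Z$.

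The sublevel sets of $u$ are compact, and $u\ge g$. Since $\nabla^2u\succeq\nabla^2g$, all critical points of $u$ have index at most $d+1$.

Choose a regular value $c'<c$ with $Z\subset A:=\{u\le c'\}$. The cycle bounds in the convex set $C'$, hence in $B:=\{u\le c''\}$ for some regular value $c''>c'$. Up to homotopy, $B$ arises from $A$ by attaching cells whose dimensions are the indices of the critical points in between (Milnor, 1963, §3). Thus $H_{j+1}(B,A)=0$, and $H_j(A)\to H_j(B)$ is injective. So the cycle bounds in $A\subset\{g<c\}\cap C$. ∎

**Lemma A.2.** *Suppose $H\preceq-\omega I+P$, where $\omega\ge0$, $P\succeq0$ and $\operatorname{tr}P\le p\omega$. Then every subspace on which the form $H$ has positive trace has dimension less than $p$.*

*Proof.* The trace on a $j$-dimensional subspace is at most $(p-j)\omega$. ∎

For fixed $p$, the hypothesis of Lemma A.2 is preserved under nonnegative combinations.

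## B Proof of Theorem 2.4

### B.1 The kernel

The limiting inner product of the parameter gradients at initialization is

$$\Theta(x,y)=\mathbb E\,\varphi(W\tilde x)\varphi(W\tilde y)+\gamma z\,\mathbb E\,\nabla\varphi(W\tilde x)\cdot\nabla\varphi(W\tilde y).$$

Each row of $W$ gives a centred Gaussian pair $(u,v)$ whose covariance $\Sigma$ is the Gram matrix of $\tilde x,\tilde y$. We have $\det(I+\Sigma)=Q$, and Gaussian integration gives

$$\mathbb E\,e^{-(u^2+v^2)/2}=Q^{-1/2},\qquad \mathbb E\,uv\,e^{-(u^2+v^2)/2}=Q^{-1/2}\bigl[I-(I+\Sigma)^{-1}\bigr]_{12}=zQ^{-3/2}.$$

The $k$ rows are independent, which yields (2).

By Cauchy–Schwarz, $Q\ge1+|\tilde x|^2$ and $z^2/Q\le|\tilde y|^2$. Hence

$$0<\Theta(x,y)\le(1+k|\tilde y|^2)(1+|\tilde x|^2)^{-k/2}.$$

So a trained score is positive, smooth and tends to zero at infinity. This proves the boundedness claim.

### B.2 Homogeneous coordinates

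In $\mathbb R^{n+3}$, put $X(x)=(\tilde x,1,0)$ and $Y=(\tilde y,0,1)$. Then $z=X\cdot Y$ and $Q=|X|^2|Y|^2-z^2$. Let

$$e=Y/|Y|,\qquad\xi=X\cdot e,\qquad r=|X-\xi e|.$$

Since $Q=|Y|^2r^2$ and $z=|Y|\xi$, we obtain

$$\Theta(x,y)=|Y|^{-k}h(X(x)),\qquad h(X)=r^{-k}+\gamma k\,\xi^2r^{-k-2}.$$

We regard $h$ as a function on $\mathbb R^{n+3}\setminus\mathbb Re$, where it is smooth and homogeneous of degree $-k$. The point $X(x)$ lies in this domain because its $(n+2)$-th coordinate is 1, while that of $e$ is 0.

**Lemma B.1.** *We have $\nabla^2h=-\omega I+P$, with $\omega>0$, $P\succeq0$ and $\operatorname{tr}P\le(d_*+3)\omega$.*

*Proof.* Put $\mu=k+2$ and $t=\xi/r$. We express all second derivatives in units of $kr^{-\mu}$.

On directions orthogonal to both $e$ and $X$, the Hessian is the scalar $h_r/r=-(1+\gamma\mu t^2)$. Call this value $-\omega$. On the remaining plane,

$$h_{\xi\xi}=2\gamma,\qquad h_{\xi r}=-2\gamma\mu t,\qquad h_{rr}=k+1+\gamma\mu(\mu+1)t^2.$$

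So $P=\nabla^2h+\omega I$ is supported on that plane, where it equals

$$\begin{pmatrix}1+2\gamma+\gamma\mu t^2&-2\gamma\mu t\\-2\gamma\mu t&\mu+\gamma\mu(\mu+2)t^2\end{pmatrix}.$$

This matrix is positive definite at $\gamma=0$. At $\gamma=1$, its diagonal is positive and its determinant is at least $\bigl(3\mu(\mu+2)+\mu^2-4\mu^2\bigr)t^2\ge0$. It is affine in $\gamma$, so $P\succeq0$ for all $\gamma\in[0,1]$.

Finally,
$$\operatorname{tr}P=\mu+1+2\gamma+\gamma\mu(\mu+3)t^2.$$
This equals $(k+3)\omega$ when $\gamma=0$. It is at most $(\mu+3)\omega=(k+5)\omega$ when $\gamma\le1$. ∎

**Lemma B.2.** *For a trained score $f$, the Hessian of $g=f^{-1/k}$ has at most $d_*+1$ negative eigenvalues at every point.*

*Proof.* Write $f(x)=\Phi(X(x))$, where $\Phi$ is the corresponding nonnegative combination of the functions $h$. Near $X=X(x)$, the function $\Phi$ is positive and homogeneous of degree $-k$. By Lemma B.1, its Hessian satisfies the hypothesis of Lemma A.2 with $p=d_*+3$.

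The function $G=\Phi^{-1/k}$ is homogeneous of degree 1, so $\nabla^2G\,X=0$.

Suppose $\nabla^2g(x)$ is negative definite on a subspace $V\subset\mathbb R^n$ of dimension $j$. Let $E$ be the span of $V\times\{0\}$ and $X$ in $\mathbb R^{n+3}$. It has dimension $j+1$, because $X$ has a nonzero $(n+2)$-th coordinate. The form $\nabla^2G$ is negative semidefinite on $E$. Therefore

$$\nabla^2\Phi=k(k+1)G^{-k-2}\,\nabla G\,\nabla G^{\mathsf T}-kG^{-k-1}\,\nabla^2G$$

is positive semidefinite on $E$. Its trace on $E$ is positive, since Euler's identity gives $X^{\mathsf T}\nabla^2\Phi\,X=k(k+1)\Phi>0$. Lemma A.2 now gives $j+1<d_*+3$. ∎

For $c>0$ we have $\{f>c\}=\{g<c^{-1/k}\}$, so Lemmas A.1 and B.2 give the homology claim. For $c\le0$, the region is all of $\mathbb R^n$. This proves Theorem 2.4. ∎

## C Proof of Corollary 2.5

**(a)** Suppose the claim fails. Then $g=f^{-1/k}$ exceeds its maximum over $\partial\Omega$ somewhere in $\Omega$. For small $t>0$, the function $g+t|x|^2$ has a local maximum in $\Omega$. At that point, $\nabla^2g$ is negative definite on a subspace of dimension at least $d_*+2$. This contradicts Lemma B.2.

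**(b)** Let $d=\dim M$, let $c<\min_Mf$, and let $C$ be a bounded open convex neighbourhood of $\operatorname{conv}M$. Put $S=\{f>c\}\cap C$, which contains $M$.

If $S\subset M^\tau$, the nearest-point map retracts $S$ onto $M$. Then the nonzero group $H_d(M;\mathbb Z/2)$ injects into $H_d(S;\mathbb Z/2)=0$, which is impossible. So $S$ contains a point at distance at least $\tau$ from $M$. Let $c$ increase to $\min_Mf$, let $C$ shrink to $\operatorname{conv}M$, and take a limit point.

**(c)** Translate coordinates so that the given point is 0. Let $\mathcal T$ be the tangent space and $\nu$ the given unit normal. Near 0, the manifold is a graph $\{u+\psi(u)\}$ over $\mathcal T$, with $\psi(u)\in\mathcal T^\perp$ and $\psi(u)=O(|u|^2)$. By assumption, $\nu\cdot\psi$ has positive definite Hessian at 0 on a subspace $V\subset\mathcal T$ of dimension $d_*+2$.

Choose $\rho>0$ so small that:

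- $\nu\cdot\psi(u)>0$ and $|\psi(u)|\le\rho$ for all $u\in V$ with $|u|=\rho$;
- every $x\in\mathcal T^\perp$ with $|x|\le\rho$ satisfies $\operatorname{dist}(x,M)=|x|$.

The set $Z=\{u+\psi(u):u\in V,\ |u|=\rho\}$ is a sphere of dimension $d_*+1$ in $M$. Put $\delta=\min_{x\in Z}\nu\cdot x>0$.

Let $c<\min_Mf$, and let $C$ be a bounded open convex neighbourhood of $\operatorname{conv}Z$ within $V\oplus\mathcal T^\perp$. By Theorem 2.4, the sphere $Z$ bounds in $\{f>c\}\cap C$. Its orthogonal projection onto $V$ does not bound in $V\setminus\{0\}$. Hence $\{f>c\}\cap C$ meets $\mathcal T^\perp$.

Passing to the limit as in (b), we obtain $x\in\operatorname{conv}Z\cap\mathcal T^\perp$ with $f(x)\ge\min_Mf$. This point is a convex combination of the vectors $\psi(u)$, so $|x|\le\rho$. Therefore $\operatorname{dist}(x,M)=|x|\ge\nu\cdot x\ge\delta$.

**(d)** Suppose $M\subset\{c_1<f<c_2\}\subset M^\delta$ with $\delta<\tau$. The set $\mathbb R^n\setminus M$ is connected because the codimension is at least 2. It retracts onto $\mathbb R^n\setminus M^\delta$ along normal segments, so the latter set is connected too.

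On that set, $f$ avoids $(c_1,c_2)$ and tends to $0<c_2$ at infinity. Hence $f\le c_1$ there, which gives $M\subset\{f>c_1\}\subset M^\delta$. This contradicts (b). ∎

## D Proof of Theorem 2.6

Let $s\ge1$. The positive constants $c,C,\rho_0$ below may depend on $M,\delta,k,\beta,\gamma$, but not on $s$ or the sample. Writing $|x\wedge y|^2=|x|^2|y|^2-(x\cdot y)^2$, we have $z=s^2(x\cdot y+\beta^2)$ and

$$Q=1+s^2\bigl(|x|^2+|y|^2+2\beta^2\bigr)+s^4\bigl(|x\wedge y|^2+\beta^2|x-y|^2\bigr).$$

**Distant pairs.** Let $y\in M$ and $|x-y|\ge\delta$. Then $Q\ge s^4\beta^2|x-y|^2$ and $z^2\le Cs^4|x-y|^2$. Hence

$$s^{2k}\Theta(x,y)\le C. \tag{5}$$

**Nearby pairs.** For $x,y\in M$ we have $|x\wedge y|\le C|x-y|$, so $Q\le Cs^4(s^{-2}+|x-y|^2)$. If also $|x-y|\le\rho_0$ for a small enough $\rho_0\le1$, then $z\ge s^2\beta^2/2$. Keep the first term of (2) if $\gamma=0$, and the second if $\gamma>0$. In both cases,

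$$s^{2k}\Theta(x,y)\ge c\,\bigl(s^{-2}+|x-y|^2\bigr)^{-d_*/2}.$$

Let $\rho$ range over the numbers $2^{-i}\rho_0$ in $[1/s,\rho_0]$. Summing a geometric series shows that, for all $x,y\in M$,

$$s^{2k}\Theta(x,y)\ge c\sum_\rho\rho^{-d_*}\,\mathbf 1\{|x-y|\le\rho\}.$$

**Energy.** Let $\lambda$ be a finitely supported probability measure on $M$. Partition $M$ into at most $C\rho^{-d_*}$ sets of diameter at most $\rho$. By Cauchy–Schwarz, two independent draws from $\lambda$ fall in the same set with probability at least $c\rho^{d_*}$. Each scale $\rho$ therefore contributes a constant, and for large $s$,

$$s^{2k}\iint\Theta\,d\lambda\,d\lambda\ge c\log s. \tag{6}$$

**The max-margin score.** The constraints $f(x_i)\ge1$ are feasible because $\Theta>0$. The optimality conditions give $f=\sum_i\alpha_i\Theta(\cdot,x_i)$ with $\alpha_i\ge0$, and $f(x_i)=1$ whenever $\alpha_i>0$. Put $S=\sum_i\alpha_i$. By (6),

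$$S=\sum_{i,j}\alpha_i\alpha_j\Theta(x_i,x_j)\ge cS^2s^{-2k}\log s.$$

Thus $S\le Cs^{2k}/\log s$. By (5), we get $f\le C/\log s\le1/2$ outside $M^\delta$ once $s$ is large.

Fix such an $s$. The bound on $S$ gives a Lipschitz constant for $f$ on $\operatorname{conv}M$ that does not depend on the sample. Since $f(x_i)\ge1$, every sufficiently dense sample gives $f>1/2$ on $M$. ∎

## E Proof of Theorem 2.8

We use $\varphi\le1$, $|\nabla\varphi|\le1$, $\|\nabla^2\varphi\|_{\rm op}\le1$, and $|\tilde x|\le\sqrt\Lambda$ on $B_R$. Other matrix norms are Frobenius norms. The gradient of $f_N(x)$ in the parameters of unit $j$ is $N^{-1/2}g_j(x;\theta)$, where

$$g_j(x;\theta)=\bigl(\varphi(W_j\tilde x),\ a_j\nabla\varphi(W_j\tilde x)\,\tilde x^{\mathsf T}\bigr).$$

Put $\zeta=\varepsilon\Lambda^{-k}/2$.

**The initial kernel.** The function $N^{-1}\sum_jg_j(x;\theta_0)\cdot g_j(y;\theta_0)$ is an average of $N/2$ independent functions with mean $\Theta$. Each is bounded by $\Lambda$, and is Lipschitz in each of $\tilde x,\tilde y$ with constant $2\Lambda(1+\|W_j\|)$.

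By Markov's inequality, the average of the $\|W_j\|$ is at most $2\sqrt{k(n+1)}/\varepsilon$ with probability at least $1-\varepsilon/2$. On this event, it suffices to control the error within $\zeta/2$ on a net of $B_R\times B_R$ whose log-cardinality is $O(nk\log(2nk\Lambda/\varepsilon))$. Hoeffding's inequality and a union bound do so for the stated $N$. Thus, with probability at least $1-\varepsilon$, the initial kernel is within $\zeta$ of $\Theta$ on $B_R\times B_R$.

**The drift.** Along the run, and on the segments between iterates, each $a_j$ moves by at most $T/\sqrt N\le1$. Hence $|a_j|\le2$, and each $W_j$ moves by at most $2T\sqrt{\Lambda/N}$. For $x\in B_R$, it follows that

$$|g_j(x;\theta)|\le3\sqrt\Lambda,\qquad|g_j(x;\theta)-g_j(x;\theta_0)|\le5T\Lambda^{3/2}/\sqrt N.$$

So for any two such parameter vectors $\theta,\theta'$ and all $x,y\in B_R$,

$$\bigl|\nabla_\theta f_N(x;\theta')\cdot\nabla_\theta f_N(y;\theta)-\Theta(x,y)\bigr|\le\zeta+30T\Lambda^2/\sqrt N\le2\zeta\le\varepsilon\,\Theta(x,y).$$

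The last step uses $\Theta\ge Q^{-k/2}\ge\Lambda^{-k}$.

**Summing the updates.** One update changes $f_N(x)$ by exactly

$$\sum_i\eta_{t,i}\int_0^1\nabla_\theta f_N\bigl(x;\theta_t+u(\theta_{t+1}-\theta_t)\bigr)\cdot\nabla_\theta f_N(x_i;\theta_t)\,du.$$

The initial score is zero and all $\eta_{t,i}$ are nonnegative. Summing over $t$ gives $|f_N-f|\le\varepsilon f$. ∎

## F The stationary model

### F.1 Proof of Theorem 3.1(a)

The autocorrelation $\varphi*\varphi$ is continuous and vanishes at infinity. It is also radial and non-increasing, as one sees by writing $\varphi$ as a mixture of indicators of balls. It is therefore itself such a mixture.

Now $|W(x-y)|$ has the law of $s\rho\chi_k$, where $\rho=|x-y|$ and $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. So, for a finite measure $\lambda$ on $(0,\infty)$,

$$K=\int K_a\,d\lambda(a),\qquad K_a(\rho)=\Pr(\chi_k\le a/\rho).$$

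Each $K_a$ is a smooth function of $x$, and all its derivatives vanish at $x=y$. For $\rho>0$, the density of $\chi_k$ gives

$$\omega:=-K_a'(\rho)/\rho=c_k\,a^k\rho^{-k-2}e^{-a^2/(2\rho^2)}.$$

With $u=(x-y)/\rho$, we obtain

$$\nabla_x^2K_a=-\omega I+\bigl(k+2-a^2/\rho^2\bigr)\omega\,uu^{\mathsf T}\preceq-\omega I+(k+2)\omega\,uu^{\mathsf T}.$$

Restrict $\lambda$ to $[a_0,\infty)$, where $a_0>0$. The resulting score is smooth, and by Lemma A.2 its Hessian has at most $k+1$ positive eigenvalues. Lemma A.1, applied to its negative, shows that it has no holes above degree $k$.

As $a_0\downarrow0$, these scores increase to $f$. Their open superlevel sets increase to those of $f$, so every cycle in $\{f>c\}\cap C$ lies in one of them and bounds there. ∎

### F.2 Proof of Theorem 3.1(b)

Let $F_L$ denote the $L$-th iterate of $F$. We first prove a bound that is uniform in the depth, by a bounded-distortion argument of the kind used in one-dimensional dynamics.

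**Lemma F.1.** *For a regular layer, $A_0:=\sup_L\sup_{0\le t<1}(1-t)F_L''(t)/F_L'(t)$ is finite.*

*Proof.* If $F$ is affine, then $A_0=0$. Otherwise, let $c>0$ be the sum of the coefficients of $F$ of degree at least 2. The chain rule gives

$$\frac{F_L''(t)}{F_L'(t)}=\sum_{l<L}\frac{F''(F_l(t))}{F'(F_l(t))}F_l'(t)\le\frac{F''(1)}{F'(0)}S(t),\qquad S(t):=\sum_{l<L}F_l'(t).$$

Let $t_*$ be the smallest fixed point of $F$ in $[0,1]$. If $t_*=1$, then $F'(1)\le1$. Every second divided difference of $F$ on $[0,1]$ that has 1 as a node is at least $c$. It follows that $F(t)-t$ has the sign of $t_*-t$ on $[0,1)$, and that

$$|F(t)-t|\ge c\,|t-t_*|\,(1-t).$$

Suppose $t<t_*$. Convexity of $F_l$ gives $F_l'(t)(F(t)-t)\le F_{l+1}(t)-F_l(t)$. The right sides telescope to at most $t_*-t$. Hence $S(t)\le1/(c(1-t))$.

Suppose $t_*<t<1$, and choose $t'\in(t,1)$ with $F(t')=t$. Convexity gives $F_l'(t)(t'-t)\le F_l(t')-F_{l+1}(t')$. The right sides telescope to at most $t'-t_*$. Hence

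$$S(t)\le\frac1{c(1-t')}\le\frac{F'(1)}{c(1-t)}.$$

The case $t=t_*<1$ follows by continuity. ∎

Put $v=x-y$, $u=|v|^2$ and $\kappa(u)=(1+u/\sigma^2)^{-k/2}$. The deep kernel is $\Psi(u)=F_L(\kappa(u))$, which is smooth, decreasing and convex. Its Hessian in $x$ is $-\omega I+P$, with $\omega=-2\Psi'>0$ and $P=4\Psi''vv^{\mathsf T}\succeq0$.

Convexity of $\kappa$ gives $-u\kappa'\le1-\kappa$. By Lemma F.1,

$$\frac{\operatorname{tr}P}{\omega}=\frac{2u\kappa''}{-\kappa'}+2\,\frac{F_L''(\kappa)}{F_L'(\kappa)}\,(-u\kappa')\le k+2+2A_0.$$

By Lemma A.2, $\nabla^2f$ has fewer than $k+2+2A_0$ positive eigenvalues. Lemma A.1, applied to $-f$, proves the claim with $A(F)=\lceil2A_0\rceil$. ∎

### F.3 Proof of Theorem 3.2

We may assume $\sum\alpha_i>0$, since otherwise $f$ is constant. Rescale the kernel to $K=(\sigma^2+\rho^2)^{-k/2}$, where $\rho=|v|$ and $v=x-y$. Then

$$\nabla_x^2K=-\omega I+P,\qquad\omega=k(\sigma^2+\rho^2)^{-k/2-1},\qquad P=(k+2)\,\omega\,\frac{vv^{\mathsf T}}{\sigma^2+\rho^2}. \tag{7}$$

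Let $\omega_+,P_+$ be the weighted sums of these terms over the normal data, and let $\omega_-,P_-$ be those over the seen anomalies. At a point of $C_0$, all normal data are within distance $\Delta$, and all seen anomalies are at distance at least $D$. Since $\sum\alpha'_l\le\sum\alpha_i$, we have $\omega_-\le\vartheta\omega_+$. Dropping the term $-P_-\preceq0$ gives

$$\nabla^2f\preceq-(1-\vartheta)\omega_+I+P_+,\qquad\operatorname{tr}P_+\le(k+2)\omega_+.$$

By Lemma A.2, $\nabla^2f$ has fewer than $(k+2)/(1-\vartheta)$ positive eigenvalues on $C_0$. Apply Lemma A.1 to $-f$. ∎

### F.4 Proof of Proposition 4.1

Rescale the kernel to $K=(\sigma^2+\rho^2)^{-1/2}$.

**The case $n\ge3$.** Taking the trace in (7), the negative Laplacian of $K$ is

$$(n-3)(\sigma^2+\rho^2)^{-3/2}+3\sigma^2(\sigma^2+\rho^2)^{-5/2}.$$

This is positive and strictly decreasing in $\rho$. For $|x|\le1$ and any unit vector $u$, we have $|x-2u|^2-|x-u|^2=3-2x\cdot u>0$. Averaging over $u$ and using $a'\le a$ shows that $f$ has strictly negative Laplacian on the unit ball. Since $f$ is constant on the unit sphere, the strong minimum principle makes it strictly larger inside.

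**The case $n=2$.** On the unit circle, $U_2\le1$ and

$$U_1\ge\frac1\pi\int_0^\pi\frac{dt}{\sqrt{\sigma^2+t^2}},$$

which tends to infinity as $\sigma\to0$. On the circles of radii $1/2$ and $2$, we have $U_1\le2$ and $U_2\ge0$. Each normal point therefore outscores each anomaly by at least $a\,(U_1|_{|x|=1}-3)$, which is positive for small $\sigma$. ∎
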